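# Robust M-Estimation for Single-Index Cointegrating Models with Endogenous and Dependent Errors: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For additive single-index cointegrating models with integrable links, Dong, Gao, Peng and Tu (2023) obtain a mixed normal limit for robust M-estimators when the error score $\psi(e_t)$ is a martingale difference. We remove this requirement. The errors may be heavy tailed, may have short-memory dependence on the innovations of the regressors, and may also be driven by an arbitrary stationary ergodic process independent of those innovations.

The global minimizer is consistent under these conditions, and its rate obeys a dichotomy. Suppose the coefficients of any stationary regressors are estimated faster than $n^{-1/4}$. If $\sum_k k^{-1/2}\operatorname{Cov}(\psi(e_0),\psi(e_k))$ converges, or every link integrates to zero, the estimator keeps the rates $n^{1/4}$ and $n^{3/4}$ and has a centred mixed normal limit. In every other case its normalized error diverges in probability. No mixing condition is imposed.

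## 1 Introduction

The error of a cointegrating regression collects whatever the long-run relation leaves out. It tends to be heavy tailed, persistent, and correlated with the shocks that move the regressors. A robust loss deals with the first feature. This paper asks how much of the other two a robust estimator can tolerate.

We consider the model
$$y_t=g(x_t^\top\theta^0;\gamma^0)+\mu(z_t;\beta^0)+e_t,\qquad g(u;\gamma)=\sum_{j=1}^p\gamma_jg_j(u),\qquad 1\le t\le n.\tag{1.1}$$
Here $x_t$ is a unit root process of dimension $d\ge2$, $|\theta^0|=1$, and the $g_j$ are known integrable functions. The regressor $z_t=h(t/n,v_t)$ is trending stationary. The known function $\mu$ may be a sum of single-index terms, or may be absent. For a convex Lipschitz loss $\rho$ with subgradient $\psi$, such as the absolute, quantile or Huber loss, $(\hat\theta,\hat\gamma,\hat\beta)$ is any measurable global minimizer of
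$$\mathcal L_n(\theta,\gamma,\beta)=\sum_{t=1}^n\rho\big(y_t-g(x_t^\top\theta;\gamma)-\mu(z_t;\beta)\big).\tag{1.2}$$

This is the setting of Theorem 4.2 of Dong, Gao, Peng and Tu (2023), hereafter DGPT. They require $\psi(e_t)$ to be a martingale difference with constant conditional variance, in a filtration for which $x_t$ is predictable. This excludes both endogeneity and serial correlation of the score. We improve their theorem in three respects.

(i) The global minimizer is consistent however long the memory of the exogenous component of the errors.

(ii) The rates of DGPT for $(\hat\theta,\hat\gamma)$, with a centred mixed normal limit, hold under endogeneity once a single covariance series converges. Convergence need not be absolute.

(iii) Unless all links integrate to zero, convergence of this series is necessary. Necessity holds for every error process in our class, not merely for a counterexample.

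The theory of integrable regression is due to Park and Phillips (1999, 2001), and index models are studied by Chang and Park (2003) and Dong, Gao and Tjøstheim (2016). The work closest to (ii) is that of Jeganathan (2008), Chang and Park (2011), Chan and Wang (2015) and Wang and Phillips (2024). These papers give sufficient conditions for least squares estimators or sample covariances under endogeneity, and long-run covariances of the form (2.3) below originate in this literature. Robust and quantile estimators are considered by Uematsu (2019) and Bravo, Li and Tjøstheim (2021). Wang (2026) develops the martingale difference theory further. We know of no earlier necessary and sufficient condition, or of a limit theorem for these estimators that admits an arbitrary ergodic component in the errors.

Several of our tools are borrowed. They include Gordin's (1969) martingale approximation, McLeish's (1975) near-epoch approximation, Pollard's (1991) convexity argument, and the smoothing of $\psi$ by one-step conditioning in Wu (2007). Duffy (2016) uses chaining for local time functionals, and Lê (2022) applies the John–Nirenberg inequality to additive functionals. To prove necessity we condition on a skeleton of the random walk and bound the variance of the intervening bridges from below.

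Section 2 presents the dichotomy for a weighted sum. Section 3 gives the assumptions on (1.1), Section 4 the asymptotic theory, and Section 5 an example. Lemmas are stated in Appendix A, the theorems are proved in Appendix B, and the lemmas in Appendix C.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a(\mathbb P)$ norm. Integrals without limits are over $\mathbb R$, dots denote derivatives, and $c,C$ are positive constants that may change. We put $G(u)=(1+|u|)^{-3}$, so that $\int G=1$.

## 2 Weighted sums of integrable functions

**Assumption 2.1.**

(a) The $\eta_j\in\mathbb R^d$, $j\in\mathbb Z$, are i.i.d. with mean zero, covariance $I_d$ and four moments. Their characteristic function satisfies $|\varphi(u)|=O(|u|^{-c})$ as $|u|\to\infty$, for some $c>0$.

(b) $x_0=0$ and $x_t-x_{t-1}=\sum_{j\ge0}A_j\eta_{t-j}$, where $\sum_jj|A_j|<\infty$ and $A=\sum_jA_j$ is nonsingular.

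(c) $\xi=(\xi_t)_{t\in\mathbb Z}$ is a stationary ergodic sequence in a Polish space, independent of $\eta$.

The condition $\int|u||\varphi(u)|du<\infty$ of DGPT implies the decay in (a). Indeed $\varphi$ is Lipschitz, so their condition bounds $|u||\varphi(u)|^{d+1}$.

Let $\mathsf S$ be the shift on the path space of $(\xi,\eta)$. We call $\zeta_t$ *stationary* if $\zeta_t=\zeta_0\circ\mathsf S^t$. Define
$$\mathcal G_t=\sigma(\xi;\eta_j,\,j\le t),\qquad \zeta_t^{(m)}=\mathbb E[\zeta_t\mid\xi;\eta_j,\,j>t-m],\qquad \varpi_m=\|\zeta_0-\zeta_0^{(m)}\|_2 .$$
We say that $\zeta$ has *window* $m$ if $\zeta=\zeta^{(m)}$. Dependence on $\eta$ is restricted by
$$\sum_{m\ge1}m^{-1/2}\varpi_m<\infty.\tag{2.1}$$
This places no restriction on the memory of $\xi$. Since $\varpi_m$ decreases, it implies $\varpi_m=O(m^{-1/2})$.

Put $u_t=x_t^\top\theta^0$ and $B_n(r)=n^{-1/2}x_{[nr]}$. Then $B_n\Rightarrow B=AW$, where $W$ is a standard Brownian motion (Phillips and Solo, 1992). Let $L(r)$ be the occupation density at zero of $B^\top\theta^0$ over $[0,r]$.

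**Theorem 2.1.** *Let Assumption 2.1 hold. Let $\zeta_t$ be stationary, bounded, centred and $\mathcal G_{t+1}$-measurable, and satisfy (2.1). For a continuous vector function $F$ with $|F|\le CG$, set*
$$T_n=n^{-1/4}\sum_{t\le n}\zeta_tF(u_t),\qquad T_n^*=n^{-3/4}\sum_{t\le n}\zeta_tF(u_t)x_t^\top .$$
*Consider the condition*
$$\int F=0\qquad\text{or}\qquad\sum_{k\ge1}k^{-1/2}\,\mathbb E[\zeta_0\zeta_k]\ \text{ converges}.\tag{2.2}$$

*(1) If (2.2) holds, the limit*
$$\Omega=\lim_{N\to\infty}\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\Gamma_k,\qquad \Gamma_k=\Gamma_{-k}^\top=\int\mathbb E[\zeta_0\zeta_kF(u)F(u+u_k)^\top]du\quad(k\ge0),\tag{2.3}$$
*exists, and $(B_n,T_n,T_n^*)\Rightarrow(B,M(1),\int_0^1dM\,B^\top)$. Given $B$, the process $M$ is centred Gaussian with independent increments and covariance $\Omega L(r)$.*

*(2) If (2.2) fails, $|T_n|\to_P\infty$.*

*(3) In either case $|T_n|+|T_n^*|=O_P(\varrho_n)$, where $\varrho_n^2=1+\sum_{k=1}^nk^{-1/2}|\mathbb E[\zeta_0\zeta_k]|$.*

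**Remark 2.1.** The weight $k^{-1/2}$ is the order of the probability that $u_t$ is near zero again $k$ periods after a visit. The sum samples $\zeta$ at sparse random times, and such sampling is known to shorten memory (Philippe and Viano, 2010). For ordinary partial sums, a convergent covariance series does not imply a central limit theorem. Here the sampling times supply the missing randomness.

## 3 Assumptions in model (1.1)

Write $g=g(\cdot;\gamma^0)$ and $\mathcal F_t=\sigma(\xi_s,\,s\le t;\ \eta_s,\,s\le t+1)$.

**Assumption 3.1.**

(i) Each $g_j$ is twice continuously differentiable, with $|g_j^{(k)}(u)|\le C(1+|u|)^{-3-k}$ for $k=0,1,2$. The functions $u\dot g(u),g_1(u),\dots,g_p(u)$ are linearly independent.

(ii) $(\theta,\gamma)$ ranges over a compact set $\Theta$ on which $\theta\ne0$, and $(\theta^0,\gamma^0)$ is interior. If $(\lambda\theta^0,\gamma)\in\Theta$ and $g(\lambda u;\gamma)=g(u)$ for all $u$, then $\lambda=1$ and $\gamma=\gamma^0$.

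**Assumption 3.2.**

(i) $v_t$ is a fixed measurable function of $(\eta_t,\dots,\eta_{t-d_0+1},\xi_{t-1})$. The parameter $\beta$ ranges over a compact convex set with $\beta^0$ interior.

(ii) $\mu(h(r,v);\beta)$ and its first two $\beta$-derivatives are continuous in $(r,\beta)$. The derivatives are bounded by some $\bar\mu(v)\ge1$ with $\mathbb E\bar\mu(v_0)^4<\infty$.

(iii) If $\mu(h(r,v_0);\beta)=\mu(h(r,v_0);\beta^0)$ holds $dr\otimes\mathbb P$-a.e., then $\beta=\beta^0$. With $Z_2(r)=\dot\mu(h(r,v_0);\beta^0)$, the matrix $\int_0^1\mathbb E[Z_2(r)Z_2(r)^\top]dr$ is positive definite.

**Assumption 3.3.**

(i) $\rho$ is convex and Lipschitz. The error $e_t$ is stationary and $\mathcal F_t$-measurable, and $\psi_t=\psi(e_t)$ satisfies (2.1).

(ii) Almost surely, $\Psi_t(s)=\mathbb E[\psi(e_t+s)\mid\mathcal F_{t-1}]$ is Lipschitz with a nonrandom constant and has a derivative $\kappa_t$ at zero.

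(iii) $\mathbb E[\psi_t\mid v_t]=0$ and $\mathbb E[\kappa_t\mid v_t]>0$ almost surely. We put $a_2=\mathbb E\kappa_t$.

When $\mu$ is absent, Assumption 3.2 and the conditioning on $v_t$ are dropped. Part 3.3(ii) holds whenever $e_t$ has a continuous, uniformly bounded conditional density $f_t$, and then $\kappa_t=\int f_t\,d\psi$. No moment of $e_t$ is needed.

DGPT assume that $\Psi_t(0)=0$ and that $\kappa_t$ and $\mathbb E[\psi_t^2\mid\mathcal F_{t-1}]$ are constant. We assume none of these. In return we require stationary errors satisfying (2.1), envelopes for the links and for $\mu$, and explicit identification conditions.

## 4 Asymptotic theory

Let $(\theta^0,P_2)$ be an orthogonal matrix, $\bar x_t=n^{-1/2}P_2^\top x_t$ and $B_2=P_2^\top B$. Write $\theta=\lambda\theta^0+n^{-1/2}P_2\alpha$ and
$$\delta_1=(\lambda-1,\alpha^\top,(\gamma-\gamma^0)^\top)^\top,\qquad\delta_2=\beta-\beta^0,\qquad N_1=\sqrt n,\qquad N_2=n,\qquad\Lambda_i=N_i^{1/2}\delta_i .$$
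This is the normalization of DGPT. The vector $\hat\Lambda_1$ stacks $n^{1/4}\theta^{0\top}(\hat\theta-\theta^0)$, $n^{3/4}P_2^\top\hat\theta$ and $n^{1/4}(\hat\gamma-\gamma^0)$.

Let $F(u)=(u\dot g(u),\dot g(u),g_1(u),\dots,g_p(u))^\top$. For a column $y\in\mathbb R^{d-1}$, let $J(y)$ be the $(d+p)\times(p+2)$ block diagonal matrix with blocks $1$, $y$ and $I_p$. Define $Z_{1t}=J(\bar x_t)F(u_t)$, $Z_{2t}=\dot\mu(z_t;\beta^0)$ and
$$S_{in}=N_i^{-1/2}\sum_t\psi_tZ_{it},\qquad H_{in}=N_i^{-1}\sum_t\kappa_tZ_{it}Z_{it}^\top,$$
$$\mathcal R=\int_0^1J(B_2)\Big(\int FF^\top\Big)J(B_2)^\top dL,\qquad H_2=\int_0^1\mathbb E[\kappa_0Z_2(r)Z_2(r)^\top]dr .$$
When $\mu$ is absent, set $S_{2n}=\hat\Lambda_2=0$.

### 4.1 Consistency and linearization

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1–3.3, $\hat\delta_1\to_P0$ and $\hat\delta_2\to_P0$. Also $H_{1n}\Rightarrow a_2\mathcal R$, which is almost surely positive definite. With $U_{1n}=1+|S_{1n}|$ and $U_{2n}=n^{-1/4}(1+|S_{2n}|)$,*
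$$\hat\Lambda_1=H_{1n}^{-1}S_{1n}+o_P(U_{1n})+O_P\big(U_{2n}+\sqrt{U_{1n}U_{2n}}\big),\tag{4.1}$$
$$\hat\Lambda_2=H_2^{-1}S_{2n}+o_P(1+|S_{2n}|).\tag{4.2}$$

### 4.2 The limit distribution and its exact range

Since $\int F=(-\int g,0,\int g_1,\dots,\int g_p)^\top$, condition (2.2) becomes
$$\int g_j=0\ \text{ for all }j\qquad\text{or}\qquad\sum_{k\ge1}k^{-1/2}\operatorname{Cov}(\psi(e_0),\psi(e_k))\ \text{ converges}.\tag{C}$$
Under (C), define $\Omega$ by (2.3) with $\zeta_t=\psi_t$, and put $\mathcal V=\int_0^1J(B_2)\Omega J(B_2)^\top dL$.

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1–3.3 hold.*

*(1) If (C) holds and $S_{2n}=o_P(n^{1/4})$, then*
$$\hat\Lambda_1\Rightarrow a_2^{-1}\mathcal R^{-1}\mathcal V^{1/2}\mathcal N,\tag{4.3}$$
*where $\mathcal N$ is a standard normal vector independent of $B$.*

*(2) Suppose in addition that $(B_n,S_{2n}/c_n)\Rightarrow(B,V)$ for constants $c_n\ge1$, and that $\sum_mm^{-1/2}\|\bar\mu(v_0)(\psi_0-\psi_0^{(m)})\|_2<\infty$. Then $\hat\Lambda_2/c_n\Rightarrow H_2^{-1}V$ jointly with (4.3), and $\mathcal N$ is independent of $(B,V)$.*

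*(3) If (C) fails, then $|\hat\Lambda_1|+n^{1/4}|\hat\beta-\beta^0|\to_P\infty$.*

*In particular, $(\hat\Lambda_1,\hat\Lambda_2)=O_P(1)$ if and only if (C) holds and $S_{2n}=O_P(1)$. When $\mu$ is absent, (C) alone is necessary and sufficient.*

By (4.2), the condition $S_{2n}=o_P(n^{1/4})$ is equivalent to $\hat\beta-\beta^0=o_P(n^{-1/4})$. Endogeneity and serial dependence affect the covariance in (4.3) but create no bias term.

If $\psi_t$ is an $\mathcal F_t$-martingale difference with variance $a_1$, then $\Gamma_k=0$ for $k\ne0$ and $\mathcal V=a_1\mathcal R$. The limit becomes $\sqrt{a_1}\,a_2^{-1}\mathcal R^{-1/2}\mathcal N$. This is the limit of DGPT, up to their sign convention for the $\gamma$-coordinates.

## 5 An example

Take the quantile or Huber loss, omit $\mu$, and suppose some $\int g_j\ne0$. Let
$$e_t=c_*+\xi_t+\sum_{j\ge-1}c_j^\top\eta_{t-j},\qquad|c_j|=O(j^{-2}),$$
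with $c_*$ chosen so that $\mathbb E\psi_t=0$. Let $\xi$ be stationary Gaussian, with positive one-step prediction variance and covariances asymptotic to $ck^{-\varkappa}$, where $0<\varkappa<1$.

The conditional density of $e_t$ is bounded, continuous and positive, so 3.3(ii) and (iii) hold. By 3.3(ii),
$$\varpi_m^2\le C\,\mathbb E\Big|\sum_{j\ge m}c_j^\top\eta_{-j}\Big|=O(m^{-3/2}),$$
which gives (2.1). The variable $\mathbb E[\psi_t\mid\xi]$ is a nonconstant nondecreasing function of $\xi_t$. It therefore has Hermite rank one, and its covariances are asymptotic to a positive multiple of $k^{-\varkappa}$.

By (B.1) below, (C) is equivalent to $\varkappa>1/2$. For fractional noise, (4.3) thus holds when the order of integration is below $1/4$. From order $1/4$ on, the estimator remains consistent but $|\hat\Lambda_1|\to_P\infty$.

## 6 Conclusion

For integrable links, the martingale difference assumption can be replaced by convergence of one covariance series, and within our class of errors no weaker condition suffices. We have not treated homogeneous links, estimation of $\Omega$, or long memory transmitted by the regressors' own innovations, which (2.1) excludes.

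## Appendix A. Lemmas

Assumption 2.1 holds throughout. Put $\mathbf a=A^\top\theta^0$, $\sigma=|\mathbf a|$ and $\bar\eta_t=\eta_1+\dots+\eta_t$. Let $\Theta_0\ni\theta^0$ be a compact subset of $\mathbb R^d\setminus\{0\}$. Define
$$L_n(\theta,r)=n^{-1/2}\sum_{t\le nr}G(x_t^\top\theta),\qquad L_n(r)=L_n(\theta^0,r).$$
Other auxiliary symbols are local to each statement or proof.

**Lemma A.1.** *(1) There is $k_0$ with the following property. For $\theta\in\Theta_0$ and any set $I\subset\{1,\dots,t\}$ of $k\ge k_0$ indices, the part of $x_t^\top\theta$ contributed by $(\eta_j)_{j\in I}$ has a density $\mathsf p$ with $|\mathsf p|\le Ck^{-1/2}$ and $|\dot{\mathsf p}|\le C/k$.*

*(2) Take a countable family of independent copies $\eta_j$ of $\eta_0$, and disjoint index sets $I_0,I_1,I_2$ of sizes $n_0,n_1,n_2$. For $i=1,2$, let $U_i=\sum_jc_{ij}^\top\eta_j$, where $\sum_j|c_{ij}-\mathbf a1\{j\in I_0\cup I_i\}|\le C$. Put $N=\min(n_0,n_2)$ and $\Delta=n_0n_1+n_0n_2+n_1n_2$. Let $\chi$ be a function of at most $m\ge1$ of the $\eta_j$, and let $F$ be scalar with $|F|\le CG$. If $N\ge C_0m$, for a sufficiently large constant $C_0$, then*
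$$\Big|\mathbb E[\chi F(U_1)F(U_2)]-\frac{\mathbb E\chi\,(\int F)^2}{2\pi\sigma^2\sqrt\Delta}\Big|\le\frac{C\|\chi\|_2}{\sqrt\Delta}\Big(\frac mN\Big)^{3/4}.$$

**Lemma A.2.** *We have $(B_n,L_n)\Rightarrow(B,L)$ and $\sup_{\Theta_0}L_n(\theta,1)=O_P(1)$. Let $\zeta_t$ be stationary, bounded and $\mathcal G_{t+q}$-measurable for a fixed $q\ge0$, with $\varpi_m=O(m^{-1/2})$. For Lipschitz $f$ with $|f|\le CG$,*
$$\sup_{\theta\in\Theta_0,\,r\le1}\Big|n^{-1/2}\sum_{t\le nr}\zeta_tf(x_t^\top\theta)-\mathbb E\zeta_0\Big(\int f\Big)L_n(\theta,r)\Big|\to_P0 .$$

**Lemma A.3.** *Let $\Phi_t(u,y,\pi)$ be stationary and continuous in $(u,y,\pi)\in\mathbb R\times\mathbb R^d\times\Pi$, where $\Pi$ is a compact Euclidean set. Suppose that for every $R$,*
$$[\Phi]_R=\int\mathbb E\sup_{|v|\le1,\,|y|\le R,\,\pi}|\Phi_0(u+v,y,\pi)|\,du<\infty .$$
*Put $\bar\Phi(y,\pi)=\int\mathbb E\Phi_0(u,y,\pi)du$. Then, uniformly in $(r,\pi)$,*
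$$n^{-1/2}\sum_{t\le nr}\Phi_t(u_t,x_t/\sqrt n,\pi)=\int_0^r\bar\Phi(B_n,\pi)\,dL_n+o_P(1)\ \Rightarrow\ \int_0^r\bar\Phi(B,\pi)\,dL .$$

**Lemma A.4.** *Let $M_n(r)=n^{-1/4}\sum_{j\le nr}D_j$ and $Y_n(r)=n^{-1/2}\sum_{j\le nr}d_{nj}$, where $D_j$ and $d_{nj}$ are $\mathcal G_j$-martingale differences. Assume the following.*

- *The $D_j$ are uniformly bounded and $\sup_n\|M_n(1)\|_2<\infty$. Both $[M_n]$ and $\langle M_n\rangle$ equal $\Omega L_n+o_P(1)$ uniformly, for a constant matrix $\Omega$.*
- *The $d_{nj}$ are bounded in $L^4$ and contain $\eta_j$ as a subvector. The bracket $\langle Y_n\rangle$ converges in probability to a deterministic, absolutely continuous function.*
- *$V_n^0$ is tight and $\sigma(\xi)$-measurable.*

*Then $(V_n^0,Y_n,L_n,M_n,\int M_{n-}dY_n^\top)$ is tight, and each weak limit has the form $(V^0,Y,L,M,\int M\,dY^\top)$ with $[M,Y]=0$. Given $(V^0,Y)$, the process $M$ is centred Gaussian with independent increments and covariance $\Omega L(r)$.*

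For the last lemma, put
$$f_{1t}(\delta_1)=g(\lambda u_t+\alpha^\top\bar x_t;\gamma)-g(u_t),\qquad f_{2t}(\delta_2)=\mu(z_t;\beta)-\mu(z_t;\beta^0),$$
and $Q_{in}=\sum_t\{\rho(e_t-f_{it})-\rho(e_t)\}$. Define $\mathcal C_n$ by $\mathcal L_n-\sum_t\rho(e_t)=Q_{1n}+Q_{2n}+\mathcal C_n$.

**Lemma A.5.** *Let Assumptions 3.1–3.3 hold and let $\varepsilon_n\to0$. Uniformly over $|\delta_1|,|\delta_2|\le\varepsilon_n$,*
$$Q_{in}=-S_{in}^\top\Lambda_i+\tfrac12\Lambda_i^\top H_{in}\Lambda_i+o_P(1+|\Lambda_i|^2),\qquad \mathcal C_n=O_P(n^{-1/4})(1+|\Lambda_1|)(1+|\Lambda_2|).$$

## Appendix B. Proofs of the main results

### Proof of Theorem 2.1

Let $b_t=\mathbb E[\zeta_t\mid\xi]$ and $r_k=\mathbb E[b_0b_k]$. Given $\xi$, the variables $\zeta_0$ and $\zeta_k^{(k-1)}$ are independent. Hence
$$|\mathbb E[\zeta_0\zeta_k]-r_k|\le C\varpi_{k-1},\qquad k\ge2.\tag{B.1}$$
By (2.1), we may therefore replace $\mathbb E[\zeta_0\zeta_k]$ by $r_k$ in (2.2) and in $\varrho_n$. In second-moment calculations we take $F$ scalar; the vector case follows by taking linear combinations. Put $r_k^F=r_k(\int F)^2/(2\pi\sigma^2)$.

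*Step 1: covariances.* Suppose $\zeta$ has window $m$, and let $X_t=\zeta_tF(u_t)$. The coefficients of the $\eta_j$ in $u_t$ differ from $\mathbf a1\{1\le j\le t\}$ by at most $2\sum_jj|A_j|$ in $\ell^1$. Apply Lemma A.1(2) conditionally on $\xi$, with $(n_0,n_1,n_2)=(s,0,k)$ and $\chi=\zeta_s\zeta_{s+k}$. For a large constant $C_1$ and $s,k\ge C_1m$, the two factors of $\chi$ are conditionally independent, and
$$\mathbb E[X_sX_{s+k}]=(sk)^{-1/2}\Big\{r_k^F+O\Big(\|\zeta_0\|_2^2\,\frac{m^{3/4}}{(s\wedge k)^{3/4}}\Big)\Big\}.\tag{B.2}$$
We shall repeatedly use
$$\sum_{K\le s,k\le2n}(sk)^{-1/2}(s\wedge k)^{-3/4}\le C\sqrt n\,K^{-1/4}.\tag{B.3}$$
Lemma A.1(1) gives $\mathbb EF(u_t)^2\le Ct^{-1/2}$. Integrating out $\eta_1,\dots,\eta_{t-m}$, it also gives $\mathbb EX_t^2\le C\|\zeta_0\|_2^2\,t^{-1/2}$ for $t\ge C_1m$.

*Step 2: reduction to a finite window.* The Beveridge–Nelson decomposition and the fourth moment give $\max_{t\le n}|x_t-A\bar\eta_{t+1}|=o_P(n^{1/4})$. Since $\sum_tG(u_t)=O_P(\sqrt n)$, we may replace $x_t$ by $A\bar\eta_{t+1}$ in $T_n^*$.

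For any $\mathcal G_{t+1}$-adapted sequence $X_t$ with partial sums $\Sigma_j$, define the seminorm
$$\|X\|_{(n)}=n^{-1/4}\,\mathbb E\Big(|\Sigma_n|^2+n^{-1}\sum_{j\le n}|\Sigma_j|^2\Big)^{1/2}.$$
Summation by parts gives
$$\sum_{t\le n}X_t\bar\eta_{t+1}^\top=\Sigma_n\bar\eta_{n+1}^\top-\sum_{t\le n}\Sigma_{t-1}\eta_{t+1}^\top,\tag{B.4}$$
and the last sum is a martingale. By the Markov and Lenglart inequalities, both $n^{-1/4}\Sigma_n$ and $n^{-3/4}$ times (B.4) are $O_P(\|X\|_{(n)})$, uniformly over such sequences.

Let $\zeta$ have window $m$ and $b_t=0$. The terms with $t<C_1m$ have total $L^1$ norm at most
$$C\|\zeta_0\|_2(m\wedge n)^{3/4}\le C\|\zeta_0\|_2\,m^{1/2}n^{1/4}.$$
For the other terms, lags below $C_1m$ contribute at most $Cm\sqrt n\|\zeta_0\|_2^2$ to the second moment of any partial sum. By (B.2) and (B.3), larger lags obey the same bound. Thus $\|\zeta F\|_{(n)}\le C\sqrt m\,\|\zeta_0\|_2$.

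For general $\zeta$, apply this to $\zeta^{(1)}-b$ and to the differences $\zeta^{(2^{l+1})}-\zeta^{(2^l)}$. Condition (2.1) is equivalent to $\sum_l2^{l/2}\varpi_{2^l}<\infty$. With $m$ running through powers of two, we obtain
$$\sup_n\|(\zeta-b)F\|_{(n)}<\infty,\qquad\lim_{m\to\infty}\sup_n\|(\zeta-\zeta^{(m)})F\|_{(n)}=0.\tag{B.5}$$
Also (B.2) gives $\|bF\|_{(n)}\le C\varrho_n$. This proves (3).

*Step 3: martingale approximation.* Assume (2.2) and fix $m$. Put $X_t=\zeta_t^{(m)}F(u_t)$ and $X_t^K=\mathbb E[X_t\mid\mathcal G_{t-K}]$, where $K\ge C_1m$.

For $s\ge2K$, obtain $\tilde X_s$ from $X_s$ by replacing all $\eta_j$ with $j>s-K$ by independent copies. Then $\mathbb E[X_s^KX_{s+k}^K]=\mathbb E[\tilde X_sX_{s+k}]$ for $k\ge0$. Lemma A.1(2) with $(n_0,n_1,n_2)=(s-K,K,K+k)$ shows that this equals
$$\frac{r_k^F}{\sqrt{s\,(k+2K-K^2/s)}}+O\Big(\frac{m^{3/4}}{\sqrt{s(K+k)}\,\{s\wedge(K+k)\}^{3/4}}\Big).$$
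Set
$$\epsilon_K=\sup_{w\ge K}\sup_N\Big|\sum_{k=0}^Nr_k^F(k+w)^{-1/2}\Big|.$$
The series $\sum k^{-1/2}r_k^F$ converges, and the weights $\{k/(k+w)\}^{1/2}$ are monotone in $[0,1]$. By Abel's inequality, the terms beyond a large fixed $k$ have a uniformly small sum. The earlier terms vanish as $K\to\infty$. So $\epsilon_K\to0$, and by (B.3),
$$\limsup_n\,n^{-1/2}\max_{j\le n}\mathbb E\Big(\sum_{t\le j}X_t^K\Big)^2\le C(\epsilon_K+m^{3/4}K^{-1/4}).\tag{B.6}$$

Let $\mathcal P_j=\mathbb E[\cdot\mid\mathcal G_j]-\mathbb E[\cdot\mid\mathcal G_{j-1}]$ and $D_j=\sum_{k=-1}^{K-1}\mathcal P_jX_{j+k}$. The partial sums of $X_t-X_t^K$ and of $D_t$ differ by a bounded amount. Moreover $D_{j+1}=\Phi_j(u_j)$, where
$$\Phi_0(u)=\sum_{k=0}^K\mathcal P_1[\zeta_k^{(m)}F(u+u_k)].$$
This function is bounded and satisfies the conditions of Lemma A.3. So do $\Phi_0\Phi_0^\top$ and its conditional expectation given $\mathcal G_0$. Both brackets of $M_n$ therefore equal $\Omega_{m,K}L_n+o_P(1)$, where $\Omega_{m,K}=\int\mathbb E[\Phi_0\Phi_0^\top]du$.

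The variables $G(u_t)$ and $|D_t|$ are bounded, and their conditional means given $\mathcal G_s$ are at most $C(t-s)^{-1/2}$ for $t>s\ge0$. Hence
$$\Big\|\sum_{t\le n}G(u_t)\Big\|_2+\Big\|\sum_{t\le n}|D_t|\Big\|_2=O(\sqrt n).\tag{B.7}$$
Lemma A.4 now applies with $d_{nj}=\eta_j$. Together with (B.4) and $M(1)W(1)^\top-\int M\,dW^\top=\int dM\,W^\top$, it gives the convergence in (1) for $X-X^K$, with $\Omega_{m,K}$ in place of $\Omega$.

*Step 4: the covariance.* Put $\ell=\mathbb EL(1)>0$, and let $\Gamma_k^{(m)}$ correspond to $\zeta^{(m)}$. Lemma A.3 and the uniform integrability supplied by (B.7) give
$$n^{-1/2}\sum_{s\le n}\mathbb E[X_sX_{s+k}]\to\ell\,\Gamma_k^{(m)},\qquad\mathbb EM_n(1)^2\to\ell\,\Omega_{m,K}.$$
By (B.2), for $k\ge C_1m$,
$$\ell\,\Gamma_k^{(m)}=2k^{-1/2}r_k^F+O(\|\zeta_0^{(m)}\|_2^2\,m^{3/4}k^{-5/4}).\tag{B.8}$$
Thus $\Omega_m=\sum_{k\in\mathbb Z}\Gamma_k^{(m)}$ converges.

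By (B.2) and (B.3), the terms with $s,k>k_1$ contribute arbitrarily little to $n^{-1/2}\mathbb E\Sigma_n^2$ when $k_1$ is large. Deleting the first $k_1$ summands changes $\|\Sigma_n\|_2$ by $O(1)$. Hence $n^{-1/2}\mathbb E\Sigma_n^2\to\ell\,\Omega_m$, and (B.6) yields $\Omega_{m,K}\to\Omega_m$ as $K\to\infty$.

The $N$th sum in (2.3) equals $N^{-1}\int\mathbb E\{\sum_{t\le N}\zeta_tF(u+u_t)\}^2du$, which is the square of a seminorm in $\zeta$. If $\zeta$ has window $m$ and $b_t=0$, then (B.8) and $|\Gamma_k|\le\Gamma_0$ bound it by $Cm\|\zeta_0\|_2^2$. The dyadic argument of Step 2 shows that the seminorm of $\zeta-\zeta^{(m)}$ tends to zero uniformly in $N$. So $\Omega$ exists and $\Omega_m\to\Omega$. Letting $n$, $K$ and $m$ tend to infinity in that order proves (1).

*Step 5: a reduction for necessity.* Suppose (2.2) fails, and choose a coordinate with $\int F\ne0$. Put $\epsilon_j=\mathbf a^\top\eta_j$ and $s_t=\epsilon_1+\dots+\epsilon_t$.

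For $\zeta=b$, formula (B.2) holds with the same leading term if $u$ is replaced by $s$ in either or both factors. These leading terms cancel in the second moment of $\sum_tb_t\{F(u_t)-F(s_t)\}$, which is therefore $O(\sqrt n)$. By (B.5), it suffices to prove
$$n^{-1/4}\Big|\sum_{t\le n}b_tF(s_t)\Big|\to_P\infty .\tag{B.9}$$

Let $\nu$ be the spectral measure of $b$ on $[-\pi,\pi]$. For $\omega\ne0$, the series $\sum k^{-1/2}\cos k\omega$ converges, and its partial sums are bounded by $C|\omega|^{-1/2}$. Since $\sum k^{-1/2}r_k$ does not converge, dominated convergence forces
$$\int|\omega|^{-1/2}\nu(d\omega)=\infty.\tag{B.10}$$

*Step 6: the variance of a bridge.* Let
$$T(y)=\sum_{t=1}^Kb_tF(y+s_t),\qquad \mathsf v_K=\int\mathbb E\operatorname{Var}(T(y)\mid\xi,s_K)\,dy .$$
We show that $\mathsf v_K/K\to\infty$.

For $0\le j<K$, put $\tilde\epsilon_j=\epsilon_{j+1}-(s_K-s_j)/(K-j)$. By exchangeability, it has conditional mean zero given $(\xi,s_K,\epsilon_1,\dots,\epsilon_j)$. It is also independent of $\mathcal G_j$ and has variance at most $\sigma^2$. With $N=K-j$ and $\chi_k(z)=\mathbb E[F(z+s_k)\epsilon_1]$,
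$$h_j:=\mathbb E[T(y)\tilde\epsilon_j\mid\mathcal G_j]=\sum_{k=1}^N\Big(1-\frac kN\Big)b_{j+k}\,\chi_k(y+s_j).$$
The variable $U=\sum_jh_j\tilde\epsilon_j$ satisfies
$$\mathbb E[U\mid\xi,s_K]=0,\qquad\mathbb EU^2\le\sigma^2\sum_j\mathbb Eh_j^2,\qquad\mathbb E[T(y)U]=\sum_j\mathbb Eh_j^2 .$$
By Cauchy–Schwarz, $\mathbb E\operatorname{Var}(T(y)\mid\xi,s_K)\ge\sigma^{-2}\sum_j\mathbb Eh_j^2$.

Let $\phi$ be the characteristic function of $\epsilon_1$ and $\hat F$ the Fourier transform of $F$. Integrating over $y$ and using Plancherel's identity gives $\mathsf v_K\ge\sigma^{-2}\sum_{N\le K}I_N$, where
$$I_N=\frac1{2\pi}\iint|\hat F(\tau)\dot\phi(\tau)|^2\Big|\sum_{k=1}^N\Big(1-\frac kN\Big)e^{ik\omega}\phi(\tau)^{k-1}\Big|^2d\tau\,\nu(d\omega).$$
For $\tau\ne0$, the modulus of the inner sum tends to $|1-e^{i\omega}\phi(\tau)|^{-1}\ge(|\omega|+\sigma^2\tau^2)^{-1}$. Near zero, $|\hat F(\tau)\dot\phi(\tau)|\ge c|\tau|$. By Fatou's lemma and (B.10),
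$$\liminf_NI_N\ge c\iint_{|\tau|\le c}\frac{\tau^2}{(|\omega|+\tau^2)^2}\,d\tau\,\nu(d\omega)\ge c\int|\omega|^{-1/2}\nu(d\omega)=\infty .$$
Hence $\mathsf v_K/K\to\infty$.

*Step 7: anti-concentration.* Introduce an independent stationary renewal process whose gaps equal $K$ or $K+1$, each with probability $1/2$. It is mixing, so adjoining it to $\xi$ preserves ergodicity. Let $\mathcal S$ be generated by $\xi$, the renewal epochs, and the values of $s_t$ at the nonnegative epochs.

Given $\mathcal S$, the sums of $b_tF(s_t)$ between consecutive epochs are independent and bounded by $CK$. The incomplete end blocks contribute $O(K)$. Let $\mathsf V_n$ be the sum of the conditional variances of the complete blocks.

Up to a bounded term, $\mathsf V_n=\sum_{t\le n}\Phi_t(s_t)$. Here $\Phi_0(y)$ is zero unless $0$ is an epoch, and is otherwise the conditional variance of the next block started from $y$. This function is continuous, and $[\Phi]_R<\infty$ because a variance is at most a second moment. Lemma A.3, applied with $A_0=A$ and all other $A_j=0$, gives
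$$n^{-1/2}\mathsf V_n\Rightarrow\mathsf w_KL(1),\qquad\mathsf w_K=\frac{\mathsf v_K+\mathsf v_{K+1}}{2K+1}.$$
Given $\mathcal S$, the Berry–Esseen theorem bounds the probability of $|\sum_tb_tF(s_t)|\le Rn^{1/4}$ by $C(Rn^{1/4}+K)\mathsf V_n^{-1/2}$. The limit superior of the unconditional probability is therefore at most
$$\mathbb E\min\{1,\,CR(\mathsf w_KL(1))^{-1/2}\},$$
with $C$ independent of $K$. Since $L(1)>0$ almost surely and $\mathsf w_K\to\infty$, (B.9) follows. ∎

### Proof of Theorem 4.1

*Step 1: preliminaries.* Given $v_0$, the function $\mathbb E[\Psi_0(s)\mid v_0]$ is nondecreasing, vanishes at zero, and has positive derivative there. Thus $\mathbb E[\rho(e_0-s)-\rho(e_0)\mid v_0]>0$ for $s\ne0$. In particular, $\bar\rho(s)=\mathbb E[\rho(e_0-s)-\rho(e_0)]>0$ for $s\neq0$.

Next, almost surely,
$$\int_0^11\{c^\top B_2(r)=0\}\,dL(r)=0\quad\text{for all }c\ne0.\tag{B.11}$$
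Indeed, on the support of $dL$, the process $B_2$ equals a nondegenerate Brownian motion $\tilde B$ independent of $L$. Since $dL$ has no atoms, Fubini's theorem shows that $\tilde B(r_1),\dots,\tilde B(r_{d-1})$ are linearly independent for $(dL)^{\otimes(d-1)}$-almost every tuple. So no proper subspace carries mass.

Lemma A.3 gives $H_{1n}\Rightarrow a_2\mathcal R$. If $c^\top\mathcal Rc=0$, then $c^\top J(B_2(r))F\equiv0$ for all $r$ in the support of $dL$. This support contains $0$, where $B_2=0$. Assumption 3.1(i) then forces the first and last blocks of $c$ to vanish, and (B.11) does the same for the middle block.

Finally, let $\phi_t(r,\beta)$ be stationary and continuous with an integrable envelope. The ergodic theorem, applied on blocks of time, gives
$$\sup_\beta\Big|n^{-1}\sum_t\phi_t(t/n,\beta)-\int_0^1\mathbb E\phi_0(r,\beta)dr\Big|\to_P0.\tag{B.12}$$
In particular $H_{2n}\to_PH_2$, which is positive definite by 3.2(iii) and 3.3(iii).

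*Step 2: the stationary part.* By Lemma A.2, $\sup_\Theta\sum_t|f_{1t}|=O_P(\sqrt n)$. Since $\rho$ is Lipschitz, $n^{-1}Q_{2n}(\hat\delta_2)\le o_P(1)$. By (B.12), $n^{-1}Q_{2n}$ converges uniformly to a continuous function that is positive away from zero. Hence $\hat\delta_2\to_P0$.

Each term of $\mathcal C_n$ is bounded by $C\min(|f_{1t}|,|f_{2t}|)$. For $|\delta_2|\le\varepsilon$ and any $R$, it follows that
$$|\mathcal C_n|\le C\sup_\theta\sum_t\big[G(x_t^\top\theta)1\{\bar\mu(v_t)>R\}+\min\{G(x_t^\top\theta),R\varepsilon\}\big].$$
Apply Lemma A.2, let $\varepsilon\to0$, and then let $R\to\infty$. This gives $\mathcal C_n(\hat\delta_1,\hat\delta_2)=o_P(\sqrt n)$. Comparing the estimator with $(\theta^0,\gamma^0,\hat\beta)$ yields
$$n^{-1/2}Q_{1n}(\hat\delta_1)\le o_P(1).\tag{B.13}$$

*Step 3: the region $|\alpha|>R$.* The Lipschitz property and convexity of $\rho$ give
$$Q_{1n}\ge\sum_t\{\rho(e_t+g(u_t))-\rho(e_t)\}-\sum_t\psi_t\,g(x_t^\top\theta;\gamma)-C\sum_t\min\{G(u_t),G(x_t^\top\theta)\}.$$
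Divide by $\sqrt n$. By Lemma A.3, the first sum converges to $L(1)\int\bar\rho(-g(u))du>0$. By Lemma A.2, the second tends to zero uniformly on $\Theta$.

With $\pi=\alpha/|\alpha|$ and $\bar\lambda=\sup_\Theta|\theta|$, each term of the third sum is at most $\Phi^R(u_t,\bar x_t,\pi)$, where
$$\Phi^R(u,y,\pi)=\min\{G(u),\,G((R|\pi^\top y|-\bar\lambda|u|)_+)\}.$$
By Lemma A.3, the supremum over $\pi$ of the corresponding normalized sum converges in distribution to
$$\sup_{|\pi|=1}\int_0^1\!\!\int\Phi^R(u,B_2,\pi)\,du\,dL.$$
By (B.11) and Dini's theorem, this decreases to zero almost surely as $R\to\infty$. So (B.13) implies $\hat\alpha=O_P(1)$.

*Step 4: the region $|\alpha|\le R$.* Here $|\lambda|$ is bounded away from zero for large $n$. By Lemma A.3, uniformly on compact sets with $\lambda\ne0$,
$$n^{-1/2}Q_{1n}\Rightarrow Q=\int_0^1\!\!\int\bar\rho\big(g(\lambda u+\alpha^\top B_2(r);\gamma)-g(u)\big)\,du\,dL(r).$$
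The admissible points lie within $o(1)$ of the compact set $\{(\lambda\theta^0,\gamma)\in\Theta,\ |\alpha|\le R\}$.

If $Q$ vanishes at a point of this set, then $g(\lambda u+\alpha^\top B_2(r);\gamma)=g(u)$ for all $u$ and all $r$ in the support of $dL$. Taking $r=0$ gives $\lambda=1$ and $\gamma=\gamma^0$. A nonzero integrable function has no nonzero period, so (B.11) gives $\alpha=0$. Continuity of $Q$ and (B.13) now yield $\hat\delta_1\to_P0$.

*Step 5: linearization.* Put $\Lambda_i^*=H_{in}^{-1}S_{in}$. By Lemma A.3 and (B.12), $\Lambda_i^*=o_P(N_i^{1/2})$. So $\Lambda_i^*$ is admissible with probability tending to one, and Lemma A.5 applies at both $\Lambda_i^*$ and $\hat\Lambda_i$.

Replacing $\hat\Lambda_i$ by $\Lambda_i^*$, with the other block held fixed, cannot decrease $\mathcal L_n$. With $E_i=|\hat\Lambda_i-\Lambda_i^*|$, this gives
$$E_i^2\le o_P(1)(E_i+1+|S_{in}|)^2+O_P(n^{-1/4})(1+|\hat\Lambda_{3-i}|)(E_i+1+|S_{in}|).$$
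For $i=2$ we have $n^{-1/4}(1+|\hat\Lambda_1|)=o_P(1)$, and (4.2) follows. For $i=1$, (4.2) makes the corresponding factor $O_P(U_{2n})$, and (4.1) follows. ∎

### Proof of Theorem 4.2

(1) The score $S_{1n}$ is a linear function of $(T_n,T_n^*)$. By Theorem 2.1 it converges to $\int_0^1J(B_2)dM$, which given $B$ is $N(0,\mathcal V)$. The convergence is joint with that of $L_n$, by Lemma A.4, and hence with that of $H_{1n}$. Since $U_{2n}=o_P(1)$, (4.1) gives (4.3).

(2) For $m\ge d_0$, define $S_{2n}^{(m)}$ with $\psi_t^{(m)}$ in place of $\psi_t$. Given $\xi$, the variables $(\psi_t^{(2m)}-\psi_t^{(m)})Z_{2t}$ are centred and $(2m+1)$-dependent. Hence
$$\|S_{2n}^{(2m)}-S_{2n}^{(m)}\|_2\le C\sqrt m\,\|\bar\mu(v_0)(\psi_0-\psi_0^{(m)})\|_2.$$
The last norm decreases in $m$. Summing over powers of two gives $\sup_n\|S_{2n}-S_{2n}^{(m)}\|_2\to0$.

Fix $m$, and put
$$d_j(r)=\sum_{k=-1}^{m-1}\mathcal P_j\big[\psi_{j+k}^{(m)}\,\dot\mu(h(r,v_{j+k});\beta^0)\big].$$
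These are stationary martingale differences, continuous in $r$ in $L^4$. Reordering the sum gives
$$S_{2n}^{(m)}=\mathbb E[S_{2n}^{(m)}\mid\xi]+n^{-1/2}\sum_{j\le n}d_j(j/n)+o_P(1).$$
Therefore $V_n^0=c_n^{-1}\mathbb E[S_{2n}^{(m)}\mid\xi]$ is tight. Let $d_{nj}$ stack $\eta_j$ and $d_j(j/n)$. By the ergodic theorem on blocks, its bracket has a deterministic, absolutely continuous limit.

Apply Lemma A.4 with the $D_j$ from the proof of Theorem 2.1. From any subsequence, choose a further one along which $c_n^{-1}$ converges and weak convergence holds for all $m,K$. The approximations to $(B_n,L_n,S_{2n}/c_n,S_{1n})$ then converge to $(B,L,V_m,\mathcal V_{m,K}^{1/2}\mathcal N)$. Here $\mathcal V_{m,K}$ is built from $\Omega_{m,K}$, and $\mathcal N$ is independent of $(B,V_m)$.

Let $K\to\infty$ and then $m\to\infty$. We have $(B,V_m)\Rightarrow(B,V)$, and $L$ is a fixed measurable function of $B$. So the limit is $(B,L,V,\mathcal V^{1/2}\mathcal N)$, with $\mathcal N$ independent of $(B,V)$. Now apply (4.1) and (4.2).

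(3) By (4.1) and $H_{1n}=O_P(1)$, we have $U_{1n}=O_P(1+|\hat\Lambda_1|+U_{2n})$. By (4.2), $U_{2n}=O_P(n^{-1/4}+n^{1/4}|\hat\beta-\beta^0|)$. If (C) fails, apply Theorem 2.1(2) to a $g_j$ with $\int g_j\ne0$. It gives $U_{1n}\to_P\infty$, which proves (3).

The final equivalence follows from (1), (3) and (4.2). ∎

## Appendix C. Proofs of the lemmas

### Proof of Lemma A.1

Assumption 2.1(a) implies $|\varphi(u)|\le(1+|u|^2)^{-c}$ for all $u$, for some $c>0$.

(1) For $1\le j\le t$, the coefficient of $\eta_j$ is $(A_0+\dots+A_{t-j})^\top\theta$. Its norm is bounded below, except for a bounded number of $j$. For large $k$, the characteristic function of the sum is therefore at most $(1+c\tau^2)^{-ck}$ in modulus. Fourier inversion gives both bounds.

(2) Write $(U_1,U_2)^\top=U^\circ+U^\bullet$, where $U^\bullet$ collects the variables entering $\chi$. Then $\|U^\bullet\|_4^2\le Cm$. For $\tau\in\mathbb R^2$, put $l_j=\tau_1c_{1j}+\tau_2c_{2j}$ and
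$$Q=\sigma^2\{n_0(\tau_1+\tau_2)^2+n_1\tau_1^2+n_2\tau_2^2\}\ge cN|\tau|^2 .$$
Over the indices in $U^\circ$, we have $\max_j|l_j|^2\le CQ/N$ and $\sum_j|l_j|^2=Q\{1+O(m/N)\}$. By concavity of $\log(1+x)$, the characteristic function $\hat{\mathsf p}$ of $U^\circ$ satisfies
$$|\hat{\mathsf p}(\tau)|\le(1+CQ/N)^{-cN}\le C(1+Q)^{-5}$$
when $C_0$ is large.

For $Q\le N^{1/3}$, expand each $\log\varphi(l_j)$ with a fourth-order remainder. The real part of $\log\hat{\mathsf p}$ is $-Q/2+O((mQ+Q^2)/N)$, and its imaginary part is $O(Q^{3/2}N^{-1/2})$. Since $1-\cos x\le x^2$,
$$\big|\operatorname{Re}(e^{-i\tau^\top v}\hat{\mathsf p})-e^{-Q/2}\big|\le Ce^{-Q/4}(mQ+Q^2+Q^3+Q|v|^2)/N .$$
For functions of $Q$, the measure $d\tau$ becomes $\pi(\sigma^2\sqrt\Delta)^{-1}dQ$. Fourier inversion thus gives
$$\big|\mathsf p(v)-(2\pi\sigma^2\sqrt\Delta)^{-1}\big|\le C\Delta^{-1/2}\min\Big\{1,\frac{m+|v|^2}N\Big\}\le C\Delta^{-1/2}\Big(\frac{m+|v|^2}N\Big)^{3/4}.$$
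Insert this into $\mathbb E[\chi\iint F(v_1)F(v_2)\mathsf p(v-U^\bullet)dv]$. The claim follows from Cauchy–Schwarz and $\int|u|^{3/2}G(u)du<\infty$. ∎

### Proof of Lemma A.2

*A moment bound.* Let $X_t=\Phi_t(x_t^\top\theta)$, where the random function $\Phi_t$ depends only on $\xi$ and $\eta_{t-m+1},\dots,\eta_{t+q}$. Suppose $\int\mathbb E[\Phi_t(u)\mid\xi]du=0$. Suppose also that $|\Phi_t|\le H$ for a deterministic $H$ with
$$H\le C,\qquad\int H\le C,\qquad\int|u|H(u)du\le Ch,\qquad\sqrt m\le h\le\sqrt n .$$
For $t>s\ge0$, Lemma A.1(1) gives $\mathbb E[|X_t|\mid\mathcal G_s]\le C(t-s)^{-1/2}$.

If $t-s\ge2m+2k_0$, split $x_t^\top\theta$ into three parts: a $\mathcal G_s$-measurable part $z$, the part from $s<j\le t-m$ with density $\mathsf p$, and a remainder $w$ with $\mathbb E|w|\le C\sqrt m$. Then
$$\mathbb E[X_t\mid\mathcal G_s]=\int\mathbb E\big[\Phi_t(u)\{\mathsf p(u-z-w)-\mathsf p(-z)\}\mid\mathcal G_s\big]du=O\Big(\frac h{t-s}\Big).$$
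For smaller $t-s$, this bound follows from the first one. Taking the geometric mean of the two gives $|\mathbb E[X_t\mid\mathcal G_s]|\le Ch^{1/2}(t-s)^{-3/4}$. Expanding the square,
$$\mathbb E\Big[\Big(\sum_{j<t\le n}X_t\Big)^2\Bigm|\mathcal G_{j+q}\Big]\le C\sqrt n\,h^{1/2}n^{1/4}.$$

We use the John–Nirenberg inequality (Garsia, 1973). It states that if a martingale has $|\mathsf M_0|\le b$, and the conditional second moment of $\mathsf M_n-\mathsf M_{j-1}$ at time $j$ is at most $b^2$ for all $j$, then $\|\max_j|\mathsf M_j|\|_a\le C_ab$ for every finite $a$.

Apply it to $\mathsf M_j=\mathbb E[\sum_{t\le n}X_t\mid\mathcal G_{j+q}]$ with $b=C\sqrt n(h/\sqrt n)^{1/4}$. This martingale is within $b$ of the $j$th partial sum. Hence
$$\Big\|\max_{j\le n}\Big|n^{-1/2}\sum_{t\le j}X_t\Big|\Big\|_a\le C_a(h/\sqrt n)^{1/4}.\tag{C.1}$$

*Chaining.* Let $\mathsf k_h(u)=h^{-1}(1-|u|/h)_+$, $m=[n^{3/4}]$, $b_t=\mathbb E[\zeta_t\mid\xi]$, $\varepsilon_i=2^{-i}$ and $h_i=\varepsilon_i\sqrt n$. Let $I$ be the last index with $\varepsilon_I\ge n^{-1/8}$. For fixed $i_0$,
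$$\zeta_t^{(m)}f-b_t\Big(\int f\Big)\mathsf k_{h_{i_0}}=\Big\{\zeta_t^{(m)}f-b_t\Big(\int f\Big)\mathsf k_{h_I}\Big\}+\sum_{i=i_0}^{I-1}b_t\Big(\int f\Big)(\mathsf k_{h_{i+1}}-\mathsf k_{h_i}).$$
Call the term in braces piece $I$. For $i_0\le i\le I$, piece $i$ satisfies (C.1) with $h=h_i$. On $\{\max_t|x_t|\le R\sqrt n\}$, its normalized partial sums are Lipschitz in $\theta$ with constant $CR\varepsilon_i^{-8}$.

Take an $\varepsilon_i^9$-net of $\Theta_0$, with $O(\varepsilon_i^{-9d})$ points, and use (C.1) with $a=72d$. On the same event, the supremum over $(\theta,r)$ for piece $i$ has expectation at most $C\varepsilon_i^{1/8}+CR\varepsilon_i$. These bounds are summable in $i$.

Hence, as $n\to\infty$ and then $i_0\to\infty$, the process $n^{-1/2}\sum_{t\le nr}\zeta_t^{(m)}f(x_t^\top\theta)$ is uniformly approximated in probability by
$$\frac{\int f}n\sum_{t\le nr}b_t\,\mathsf k_{\varepsilon_{i_0}}(B_n(t/n)^\top\theta).$$
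For fixed $i_0$, we may replace $b_t$ by $\mathbb E\zeta_0$. This follows from the asymptotic equicontinuity of $B_n$ and the ergodic theorem on blocks.

The case $\zeta=1$, $f=G$ gives the statements about $L_n$, by joint continuity of Brownian local time. Subtracting a multiple of this case gives the last statement for $\zeta^{(m)}$. Finally, by Cauchy–Schwarz,
$$\sup_\theta\sum_t|\zeta_t-\zeta_t^{(m)}|\,G(x_t^\top\theta)=O_P(\sqrt n\,\varpi_m\,n^{1/4})=O_P(n^{3/8}).\qquad∎$$

### Proof of Lemma A.3

It suffices to work on $\{\max_t|x_t|\le R\sqrt n\}$.

First let $\Phi_t=\zeta_tf(u)k(y,\pi)$. Here $f$ is Lipschitz with compact support, $k$ is continuous, and $\zeta_0$ is a bounded function of $\xi$ and finitely many $\eta_j$. The claim follows from Lemma A.2 by approximating $k(B_n(r),\pi)$ with step functions of $r$.

Finite sums of such products are dense for the norm $[\cdot]_R$. Indeed, $\Phi_0$ is an integrable random element of a separable Banach space of continuous functions, in which sums of functions $fk$ are dense. Approximate it by a simple random element, and then approximate each event by one involving finitely many $\eta_j$.

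It remains to control a remainder with small $[\Phi]_R$. Let $\Phi_0^*(u)$ be the supremum in the definition of $[\Phi]_R$. The map $\mathsf T(v,\omega)=(v+u_1(\omega),\mathsf S\omega)$ preserves $dv\otimes\mathbb P$. Hopf's maximal lemma (Krengel, 1985, Chapter 1) states that an integrable function $\phi$ has nonnegative integral over the set $\{\sup_n\sum_{t=0}^n\phi\circ\mathsf T^t>0\}$.

Apply it to $\phi=\Phi_0^*-\varepsilon G/8$. Let $E$ be the event that, for some $n$,
$$\sum_{t=0}^n\sup_{|y|\le R,\,\pi}|\Phi_t(u_t,y,\pi)|>\varepsilon\sum_{t=0}^nG(u_t).$$
Since $G(u+v)\le8G(u)$ for $|v|\le1$, Hopf's set contains $[-1,1]\times E$. Therefore $\mathbb P(E)\le C[\Phi]_R/\varepsilon$. As $L_n(1)=O_P(1)$ and $|\bar\Phi(y,\pi)|\le[\Phi]_R$ for $|y|\le R$, the remainder is negligible. The weak limit follows from $(B_n,L_n)\Rightarrow(B,L)$. ∎

### Proof of Lemma A.4

Square-integrable martingales with $C$-tight predictable brackets are tight (Jacod and Shiryaev, 2003, Theorem VI.4.13). The jumps of $(Y_n,M_n)$ vanish, so all limits are continuous. By the $L^2$ bounds, a limit $(Y,M)$ is a martingale for the filtration generated by $V^0$ and $(Y,M)$.

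For $L^2$-bounded martingales, stochastic integrals and quadratic covariations converge jointly with the processes (Kurtz and Protter, 1991, Theorem 2.2). Hence $[M]=\Omega L$, and $[Y]$ is deterministic and absolutely continuous. By Lemma A.2, $L$ is a function of $Y$. Since $dL$ is singular, the Kunita–Watanabe inequality gives $[M,Y]=0$.

We finish with the standard argument behind Knight's theorem. Let $f,k$ be deterministic step functions and $\tau=\inf\{r:L(r)>R\}\wedge1$. The variables
$$\mathcal E_1=\exp\Big(i\int_0^\tau k^\top dM+\tfrac12\int_0^\tau k^\top\Omega k\,dL\Big),\qquad\mathcal E_2=\exp\Big(i\int_0^1f^\top dY+\tfrac12\int_0^1f^\top d[Y]f\Big)$$
are terminal values of bounded orthogonal martingales started at one. So $\mathbb E[(\mathcal E_1-1)\mathcal E_2\,\phi(V^0)]=0$ for all $f$ and all bounded $\phi$. This means that $\mathbb E[\mathcal E_1\mid V^0,Y]=1$.

On $\{L(1)<R\}$, this identifies the conditional characteristic function of $\int_0^1k^\top dM$ as the stated Gaussian one. Let $R\to\infty$. ∎

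### Proof of Lemma A.5

We may assume $\varepsilon_n\ge n^{-1/4}$. Multiply $f_{1t}$ by the $\mathcal F_{t-1}$-measurable indicator $1\{|x_t|\le R\sqrt n\}$. For large $R$, this changes nothing outside an event of small probability.

On a fixed ball about zero, $|\dot f_{it}|+|\ddot f_{it}|\le\bar f_{it}$, where $\bar f_{1t}=CG(u_t)$ and $\bar f_{2t}=2\bar\mu(v_t)$. By Lemma A.1(1) and Assumption 3.2,
$$\sum_t\mathbb E(\bar f_{it}^2+\bar f_{it}^3)\le CN_i,\qquad\sum_t\mathbb E[\bar f_{1t}\bar f_{2t}^2]\le C\sqrt n.\tag{C.2}$$

*The expansion of $Q_{in}$.* Drop the index $i$. The function $\Delta_t(s)=\rho(e_t-s)-\rho(e_t)+\psi_ts$ is convex, nonnegative and at most $C|s|$. By 3.3(ii),
$$\big|\mathbb E[\Delta_t(s)\mid\mathcal F_{t-1}]-\tfrac12\kappa_ts^2\big|\le s^2\omega_t(|s|),\qquad\mathbb E[\Delta_t(s)^2\mid\mathcal F_{t-1}]\le C|s|^3 .$$
Here $\omega_t(s)=\sup_{0<|v|\le s}|v^{-1}\{\Psi_t(v)-\Psi_t(0)\}-\kappa_t|$ is stationary and bounded, and tends to zero with $s$. With $l_t=Z_t^\top\delta$,
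$$Q_n=-S_n^\top\Lambda+\sum_t\Delta_t(l_t)-\sum_t\psi_t(f_t-l_t)+\sum_t\{\Delta_t(f_t)-\Delta_t(l_t)\}.$$

By Lemma A.3 or (B.12), $\sup_\delta|\sum_t\psi_t\ddot f_t(\delta)|=o_P(N)$. Taylor's formula then makes the third term $o_P(|\Lambda|^2)$. The fourth term is at most
$$|\delta|^2\sum_t\bar f_t\{\psi(e_t+\varepsilon_n\bar f_t)-\psi(e_t-\varepsilon_n\bar f_t)\}$$
in modulus. This is $O_P(\varepsilon_n)|\Lambda|^2$ by 3.3(ii) and (C.2).

For the second term, consider the scales $x=2^jN^{-1/2}\le2\varepsilon_n$ with $j\ge0$, and put
$$q_x(v)=(Nx^2)^{-1}\sum_t\Delta_t(xZ_t^\top v).$$
For fixed $v$, the compensator of $q_x(v)$ differs from $\frac12v^\top H_nv$ by at most $CN^{-1}\sum_t\bar f_t^2\,\omega_t(C\varepsilon_n\bar f_t)$. This is $o_P(1)$, by Lemma A.3 for $i=1$ and by dominated convergence for $i=2$. The martingale part has variance at most $C/(Nx)$, and these bounds sum over the scales to $O(N^{-1/2})$. Thus
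$$\max_x\big|q_x(v)-\tfrac12v^\top H_nv\big|\to_P0$$
for each $v$.

Nonnegative convex functions that are bounded at the vertices of a large cube are equi-Lipschitz on the unit ball. So the convergence is uniform over $|v|\le1$. Take the smallest scale $x\ge|\delta|$, for which $Nx^2\le1+4|\Lambda|^2$. This proves the expansion.

*The bound on $\mathcal C_n$.* If $|\delta_1|\le x$ and $|\delta_2|\le y$, monotonicity of $\psi$ bounds the modulus of the $t$th term of $\mathcal C_n$ by
$$\chi_t=\int_{-x\bar f_{1t}}^{x\bar f_{1t}}\{\psi(e_t+s+y\bar f_{2t})-\psi(e_t+s-y\bar f_{2t})\}\,ds .$$
We have $\chi_t\le Cy\bar f_{2t}$, because $\psi$ has bounded variation. By 3.3(ii), $\mathbb E[\chi_t\mid\mathcal F_{t-1}]\le Cxy\bar f_{1t}\bar f_{2t}$.

By (C.2), the compensator of $\sum_t\chi_t$ is $O_P(\sqrt n)\,xy$ uniformly in $(x,y)$. The martingale part has variance at most $C\sqrt n\,xy^2$. For $x\ge n^{-1/4}$, it therefore exceeds $\sqrt n\,xy$ with probability at most $Cn^{-1/4}$. A union bound over the $O(\log^2n)$ pairs $x=2^jn^{-1/4}\le1$ and $y=2^kn^{-1/2}\le1$, with $j,k\ge0$, completes the proof. ∎
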